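\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\hr{\widehat\rho}
\numberwithin{equation}{section}

\title[Sharp bounds for the dividend barrier]{Sharp Bounds for the Optimal Dividend Barrier\\ under Stochastic Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A firm whose surplus is a Brownian motion with positive drift pays dividends until ruin. It discounts them at rate $\rho(R_t)$, where $R$ is an independent Cox--Ingersoll--Ross (CIR) process satisfying the Feller condition. Bandini, De Angelis, Ferrari and Gozzi proved that a continuous barrier $r\mapsto b(r)$ is optimal when $\rho$ is nondecreasing and obeys an affine lower bound and a Lipschitz-type condition. We determine how far this can be improved in two directions.

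Under their assumptions $b$ is bounded and locally H\"older continuous on $[0,\infty)$ with exponent $2/5$, and we construct an admissible $\rho$ for which every larger exponent fails. For any nonnegative, nondecreasing, right-continuous $\rho\not\equiv0$ of polynomial growth a barrier remains optimal, and it is bounded if and only if $\int_0^1|\log\rho(r)|\,r^{-1/2}dr<\infty$. Both results follow from an explicit approximation of the increments of $b$, which also gives the exact rate of blow-up in the unbounded case.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Problem}
In this paper we study how much cash a firm should retain when the discount rate of its shareholders is close to zero. We use the model of Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG}. The surplus is a Brownian motion with drift $\mu>0$ and volatility $\sigma$, less the dividends paid so far. The short rate $R$ is an independent CIR process with parameters $k,\theta,\gamma$ such that $2k\theta\ge\gamma^2$. The firm maximizes its expected dividends up to ruin, discounted at rate $\rho(R_t)$.

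In \cite{BDFG} the function $\rho$ is nondecreasing and satisfies
\begin{align}
&\rho(r)\ge c_1+c_2r,&&r\ge0,\tag{A}\label{A}\\
&\rho(r')-\rho(r)\le c_3\big(1+(r')^q\big)\big(\sqrt{r'}-\sqrt{r}\big),&&r'>r\ge0,\tag{B}\label{B}
\end{align}
for some $c_1,c_2\ge0$ with $c_1+c_2>0$, some $c_3>0$ and some $q\in\mathbb N$. It is shown there that the firm should pay out whatever exceeds a barrier $b(R_t)$. The function $b$ is nonincreasing and continuous, it is finite for $r>0$, and it is bounded if $\rho(0)>0$. No modulus of continuity is obtained, and boundedness is left undecided even for the canonical choice $\rho(r)=r$.

We ask two questions. What is the best H\"older regularity of $b$ under \eqref{A} and \eqref{B}? How small can $\rho$ be before the barrier becomes unbounded?

\subsection{Methodology and Results}
We drop \eqref{A} and \eqref{B} and allow any nonnegative, nondecreasing, right-continuous $\rho\not\equiv0$ of polynomial growth. Let $\pi$ be the stationary density of $R$, and let $\Lambda(s)$ be the principal eigenvalue of $R$ killed on reaching $s$ from below. Set
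\begin{equation}\label{eq:mk}
m(s):=\int_0^s\rho(r)\pi(r)\,dr,\qquad \kappa(s):=\frac{\mu+\sqrt{\mu^2+2\sigma^2\Lambda(s)}}{\sigma^2}.
\end{equation}
Theorem \ref{thm:main} states that a barrier policy is still optimal and that, for $r_1<r_2\le\bar r$ with $m(r_1)>0$,
\begin{equation}\label{eq:main}
\bigg|\,b(r_1)-b(r_2)-\int_{r_1}^{r_2}\frac{d\log m(s)}{\kappa(s)}\bigg|\le C\sqrt{r_2}\,\min\bigg\{1,\sqrt{\log\frac{m(r_2)}{m(r_1)}}\bigg\}.
\end{equation}
The constant depends on $\rho$ only through upper and lower bounds on the single number $\rho(2\bar r)$. This uniformity turns \eqref{eq:main} into a source of examples as well as of estimates. We obtain the following.

\begin{itemize}
\item[(a)] \emph{An integral test} (Theorem \ref{thm:test}). The barrier is bounded if and only if
\begin{equation}\label{eq:test}
\int_0^1\frac{|\log\rho(r)|}{\sqrt r}\,dr<\infty .
\end{equation}
When the test fails we find the exact rate of blow-up. For the smooth function $\rho(r)=e^{-1/\sqrt r}$ the discount rate is a.s.\ positive at all positive times, yet $b(r)\sim\frac{\sigma}{\gamma j_\nu}\log\frac1r$ as $r\downarrow0$. Here $\nu=2k\theta/\gamma^2-1$ and $j_\nu$ is the first positive zero of the Bessel function $J_\nu$.
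\item[(b)] \emph{The optimal exponent} (Theorem \ref{thm:holder}). Under \eqref{A} and \eqref{B} the barrier is bounded, and it is $\frac25$-H\"older on compact subsets of $[0,\infty)$. For every choice of the model parameters there is a $\rho$ satisfying \eqref{A} and \eqref{B} whose barrier has no better modulus on $[0,1]$.
\item[(c)] \emph{The canonical model} (Proposition \ref{prop:power}). For $\rho(r)=r$ the barrier is locally $\frac12$-H\"older, and $b(0)-b(r)$ is of exact order $\sqrt r$ near zero.
\end{itemize}

The idea behind \eqref{eq:main} is as follows. The marginal value of cash, minus one, is a function $u$ that solves an obstacle problem. At the surplus level $z=b(s)$ the continuation region has cross-section $[0,s)$. There $u$ should decay in $z$ at the rate $\kappa(s)$ of a strip of width $s$. Smooth fit suggests that its size is proportional to $m(s)$. Matching the two gives $-\kappa\,db\approx d\log m$. To make this rigorous we average $u$ against the principal eigenfunction of $[0,s)$, which yields two first-order differential inequalities, and then we let $s$ move. No derivative of $b$ or of $\rho$ enters the estimates.

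\subsection{Related Literature}
The dividend problem goes back to de Finetti \cite{dF}; see \cite{JS} for the Brownian case. Interest rates driven by a finite Markov chain are treated in \cite{AGRS,JP}, and various diffusive discount factors in \cite{E,EM,EKS}. The closest work is \cite{BDFG}, which builds on the link with optimal stopping found in \cite{DE}. We use its results for strictly positive $\rho$, in the form stated in Theorem \ref{thm:BDFG}.

Probabilistic criteria for continuity, Lipschitz continuity and differentiability of stopping boundaries are given in \cite{P,CDP}, \cite{DS} and \cite{DL}, respectively. The classical local theory of the obstacle problem \cite{Caf} needs a nondegenerate operator and a positive source term. Here the operator degenerates at $r=0$, and the source term, which is comparable to $\rho$, may vanish there to infinite order. Kim, Jeon and Oh \cite{KJO} found sharp asymptotics at zero variance for the exercise boundary of the perpetual Heston put, where the source term is positive at the contact point. For the Laplacian, the particular source terms $|x_1|$ and $|x|$ are studied by blow-up methods in \cite{Y} and \cite{L}.

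In the variable $x=\sqrt r$, condition \eqref{eq:test} has the form of the Dini condition of Marcus and Shishkov \cite{MS}. Theirs governs the propagation of singularities for $-\Delta u+h|u|^{q-1}u=0$, $q>1$, along a line on which $h$ vanishes. We do not use their results. Estimating decay through the eigenvalues of cross-sections is Carleman's method, and \eqref{eq:main} is in the spirit of the distortion theorems of Ahlfors and Warschawski; see \cite{GM}. Step 1 in the proof of Lemma \ref{lem:lower} adapts the nondegeneracy argument of \cite{Caf}.

\subsection{Plan of the paper}
Section \ref{sec:setting} contains the model and some preliminary bounds. Section \ref{sec:OS} proves \eqref{eq:main} when $\rho$ is strictly positive and satisfies \eqref{B}. Section \ref{sec:results} removes these restrictions and establishes (a)--(c). Section \ref{sec:final} comments on the results and on their scope.

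\section{Problem Setting and Preliminary Bounds}\label{sec:setting}

\subsection{Problem Formulation and Assumptions}
Let $B$ and $W$ be independent Brownian motions, with their augmented filtration. Fix $\mu,\sigma,k,\theta,\gamma>0$ such that $\nu:=2k\theta/\gamma^2-1\ge0$. For $r,z\ge0$ let
\[
Z^D_t=z+\mu t+\sigma B_t-D_t,\qquad dR_t=k(\theta-R_t)\,dt+\gamma\sqrt{R_t}\,dW_t,\quad R_0=r.
\]
A dividend policy $D$ is adapted, nondecreasing and right-continuous, with $D_{0-}=0$, and its jumps do not exceed the available surplus. The solvency level is normalized to zero. With $\tau^D:=\inf\{t\ge0:Z^D_t\le0\}$ and $\Gamma_t:=\exp(-\int_0^t\rho(R_s)ds)$, the value function is
\[
V(r,z):=\sup_D\E\bigg[\int_{[0,\tau^D]}\Gamma_t\,dD_t\bigg].
\]
The next assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\rho:[0,\infty)\to[0,\infty)$ is nondecreasing, right-continuous, not identically zero and of at most polynomial growth.
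\end{assumption}

We write $r_*:=\inf\{r\ge0:\rho(r)>0\}$, so that $m(s)>0$ exactly when $s>r_*$. We call $\rho$ \emph{regular} if $\rho(0)>0$ and \eqref{B} holds.

Let $\lambda:=2\mu/\sigma^2$, $Y_t:=-\mu t+\sigma B_t$, $S_t:=\sup_{s\le t}Y_s$ and $K^z_t:=z\vee S_t-Y_t$. The auxiliary stopping problem and its boundary are
\[
U(r,z):=\sup_\tau\E\big[e^{\lambda(S_\tau-z)^+}\Gamma_\tau\big],\qquad b(r):=\sup\{z\ge0:U(r,z)>1\},
\]
where $\tau$ ranges over finite stopping times. By pathwise comparison $U$ is nonincreasing in each variable, and so $b$ is nonincreasing. We set $u:=U-1\ge0$, $\cO:=(0,\infty)^2$ and
\[
\cB:=\tfrac12\sigma^2\partial_{zz}+\mu\partial_z,\qquad\cG:=\tfrac12\gamma^2r\partial_{rr}+k(\theta-r)\partial_r,\qquad\cL:=\cB+\cG .
\]
We quote the following from \cite[Section 3.1, Proposition 3.11, Theorem 3.13, Proposition 3.14 and Theorem 4.3]{BDFG}.

\begin{theorem}[\cite{BDFG}]\label{thm:BDFG}
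Let $\rho$ be regular.
\begin{itemize}
\item[(i)] $U\in C(\overline\cO)\cap C^1(\cO)$ and $U$ is convex in $z$. In $\cO\cap\{U>1\}$ it is of class $C^2$ and solves $\cL U=\rho U$.
\item[(ii)] $b$ is bounded and continuous. The time $\tau_*:=\inf\{t\ge0:K^z_t\ge b(R_t)\}$ is optimal, and in $\cO$ one has $U_z=-\lambda\E\big[\one_{\{S_{\tau_*}>z\}}e^{\lambda(S_{\tau_*}-z)}\Gamma_{\tau_*}\big]$.
\item[(iii)] $V(r,z)=\int_0^zU(r,y)\,dy$, and $D^*_t:=\sup_{s\le t}\big(Z^0_s-b(R_s)\big)^+$ is an optimal dividend policy.
\end{itemize}
\end{theorem}

\subsection{A Priori Bounds}
Fix $\bar r>0$ and $N>1$ such that
\begin{equation}\label{eq:N}
N^{-1}<\rho(2\bar r)<N.
\end{equation}
Unless stated otherwise, \emph{all constants are positive and depend only on $\mu,\sigma,k,\theta,\gamma,\bar r$ and $N$}. The values of $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

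\begin{lemma}\label{lem:apriori}
There are constants $H$ and $b_0$ such that $b\ge b_0$ on $[0,\bar r]$ and, for all $r,t,z,z'\ge0$,
\[
\E[\Gamma_t]\le Ce^{-ct},\quad U\le H,\quad u(r,z)\le He^{-\lambda z},\quad|u(r,z)-u(r,z')|\le\lambda H|z-z'|.
\]
\end{lemma}

\begin{proof}
Comparison with the process $R^0$ started at zero gives
\[
\E[\Gamma_1]\le\E\Big[\exp\Big(-N^{-1}\int_0^1\one_{\{R^0_t\ge2\bar r\}}dt\Big)\Big]<1,
\]
and the bound on $\E[\Gamma_t]$ follows from the Markov property. Doob's $L\log L$ inequality for the martingale $e^{\lambda Y}$ gives $\E[e^{\lambda S_t}]\le C(1+t)$. By independence,
\[
U(r,z)\le U(r,0)\le\sum_{i\ge0}\E[e^{\lambda S_{i+1}}]\,\E[\Gamma_i]\le H.
\]
For $x\ge0$ the map $z\mapsto e^{\lambda(x-z)^+}$ is at most $1+e^{-\lambda z}e^{\lambda x}$, and it is Lipschitz on $[0,\infty)$ with constant $\lambda e^{\lambda x}$. This proves the two bounds on $u$.

Now start $R$ at $\bar r$ and let $T$ be its hitting time of $2\bar r$. For $t\le1$ we have $\P(T\le t)\le\bar r^{-2}\E[(R_{t\wedge T}-\bar r)^2]\le Ct$. Hence, for small $t$,
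\[
U(\bar r,0)\ge\E[e^{\lambda S_t}]\,e^{-Nt}\,\P(T>t)\ge1+c\sqrt t-Ct .
\]
Thus $u(\bar r,0)\ge c$, and the Lipschitz bound gives $b(\bar r)\ge c/(\lambda H)$.
\end{proof}

The natural length in the $z$ direction at interest rate $s$ is of order $\sqrt s$. We set
\[
\ell(s):=\tfrac14b_0\sqrt{s/\bar r},\qquad\text{so that }b(s)\ge4\ell(s)\text{ for }s\le\bar r .
\]

\subsection{The Killed Interest Rate}
The stationary density $\pi$ is proportional to $r^\nu e^{-2kr/\gamma^2}$. Let $\Pi(r):=\int_0^r\pi$ and $a(r):=\frac12\gamma^2r\pi(r)$. Then $\cG f=(af')'/\pi$, and on $(0,2\bar r]$ we have $\pi\asymp r^\nu$ and $a\asymp\Pi\asymp r^{\nu+1}$. The mean discount rate below level $s$,
\[
\hr(s):=m(s)/\Pi(s),
\]
is nondecreasing and at most $\rho(s)$.

The principal eigenvalue in \eqref{eq:mk} is
\[
\Lambda(s)=\min\Big\{\int_0^sa\,(f')^2\,dr\ :\ \int_0^sf^2\pi\,dr=1,\ f(s)=0\Big\}.
\]
By Sturm--Liouville theory it is simple, and it is a decreasing $C^1$ function of $s$. Its eigenfunction is the Kummer function $\varphi_s(r)={}_1F_1(-\Lambda(s)/k;\nu+1;2kr/\gamma^2)$, and $\Lambda(s)$ is the smallest positive number for which this expression vanishes at $r=s$. We have $\cG\varphi_s=-\Lambda(s)\varphi_s$, $\varphi_s(0)=1$ and $\varphi_s>0$ on $[0,s)$. We extend $\varphi_s$ by zero beyond $s$ and write
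\[
\omega(s):=\int_0^s\varphi_s\pi\,dr,\qquad\langle g\rangle_s:=\frac1{\omega(s)}\int_0^sg\,\varphi_s\pi\,dr .
\]

\begin{lemma}\label{lem:eigen}
Let $0<s\le s'\le\bar r$.
\begin{itemize}
\item[(i)] $\Lambda(s)\asymp s^{-1}$ and $\kappa(s)\asymp s^{-1/2}$. Moreover $\sqrt s\,\kappa(s)\to\gamma j_\nu/(2\sigma)$ as $s\downarrow0$.
\item[(ii)] $\varphi_s(r)\asymp1-r/s$ on $[0,s]$, and $\omega(s)\asymp\Pi(s)$.
\item[(iii)] $\varphi_s\le\varphi_{s'}$, and $\langle g\rangle_s\ge\langle g\rangle_{s'}$ for every bounded nonincreasing $g$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Deleting the factor $e^{-2kr/\gamma^2}$ from $\pi$ and $a$ changes the Rayleigh quotient by a factor between $e^{-2ks/\gamma^2}$ and $e^{2ks/\gamma^2}$. The resulting problem has eigenfunction $r^{-\nu/2}J_\nu(j_\nu\sqrt{r/s})$ and eigenvalue $\gamma^2j_\nu^2/(8s)$.

(ii) For $r\le s$ we have
\begin{equation}\label{eq:phi}
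-a(r)\varphi_s'(r)=\Lambda(s)\int_0^r\varphi_s\pi .
\end{equation}
Hence $\varphi_s\le1$ and $0\le-\varphi_s'\le C/s$. It follows that $\varphi_s\ge\frac12$ on $[0,cs]$, so the integral in \eqref{eq:phi} is comparable to $\Pi(r)$. Therefore $-\varphi_s'\asymp1/s$.

(iii) On $(0,s)$ we have $a(\varphi_s'\varphi_{s'}-\varphi_s\varphi_{s'}')=(\Lambda(s')-\Lambda(s))\int_0^r\varphi_s\varphi_{s'}\pi\le0$. Thus $\varphi_s/\varphi_{s'}$ is nonincreasing on $[0,s')$, and it equals one at zero. The second claim holds because two nonincreasing functions have nonnegative covariance under $\langle\cdot\rangle_{s'}$.
\end{proof}

\section{Estimates for the Auxiliary Optimal Stopping Problem}\label{sec:OS}

In this section $\rho$ is regular and satisfies \eqref{eq:N}, and $s\in(0,\bar r]$. The constants do not depend on $\rho(0)$ or on the constants in \eqref{B}. Our main object is the average
\[
I_s(z):=\langle u(\cdot,z)\rangle_s .
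\]
Since $u$ and $u_z$ are bounded and continuous in $\cO$, the function $I_s(z)$ is $C^1$ in $(s,z)$ for $z>0$. We write $I_s'$ for its derivative in $z$. By Lemma \ref{lem:eigen}(iii),
\begin{equation}\label{eq:mono}
s\mapsto I_s(z)\text{ is nonincreasing},\qquad s\mapsto\omega(s)I_s(z)\text{ is nondecreasing}.
\end{equation}

\subsection{Size and Decay of $u$}
We begin with an upper bound at surplus levels above $b(s)$.

\begin{lemma}\label{lem:upper}
We have $\cL u=f:=\rho U\one_{\{u>0\}}$ in the sense of distributions in $\cO$. Moreover, for $z\ge b(s)$,
\begin{align}
&0\le-a(r)u_r(r,z)\le H\big(m(s)-m(r)\big),\qquad0<r\le s,\label{eq:flux}\\
&I_s(z)\le Cs\,\hr(s).\label{eq:Iup}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\zeta$ be smooth and convex, with $\zeta=0$ on $(-\infty,1]$ and $\zeta'=1$ on $[2,\infty)$. Set $\zeta_\eps(x):=\eps\zeta(x/\eps)$. Then $\zeta_\eps(u)\in C^2(\cO)$ and
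\[
\cL\zeta_\eps(u)=\zeta_\eps'(u)f+\tfrac12\zeta_\eps''(u)\big(\sigma^2u_z^2+\gamma^2ru_r^2\big).
\]
Fix a compact rectangle in $\cO$. Since $u$ is monotone in each variable, $\int\zeta_\eps''(u)|u_z|\,dz\le1$ and $\int\zeta_\eps''(u)|u_r|\,dr\le1$ along its sections. The gradient of $u$ is continuous and vanishes where $u=0$, so the supremum of $|\nabla u|$ over the part of the rectangle where $u\le2\eps$ tends to zero. The last term in the display therefore tends to zero in $L^1_{loc}$, and $\cL u=f$.

\emph{Step 2.} By Theorem \ref{thm:BDFG}(ii),
\[
U(r,z)+\lambda^{-1}U_z(r,z)=\E\big[\one_{\{S_{\tau_*}\le z\}}\Gamma_{\tau_*}\big].
\]
As $z$ increases so does $K^z$, and $\tau_*$ decreases. Both factors in the expectation are thus nondecreasing in $z$. Hence $\cB u=\mu\,\partial_z(U+\lambda^{-1}U_z)\ge0$, and Step 1 gives $\cG u\le H\rho$ in distributions. This says that the continuous function $au_r-Hm$ is nonincreasing in $r$. For $z\ge b(s)$ we have $u(s,z)=u_r(s,z)=0$, and \eqref{eq:flux} follows. Finally,
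\[
\int_0^su\,\pi\,dr=\int_0^s(-u_r)\,\Pi\,dr\le Hm(s)\int_0^s\frac{\Pi}{a}\,dr\le Cs\,m(s),
\]
which gives \eqref{eq:Iup}.
\end{proof}

Next we show that $I_s$ decays at a rate close to $\kappa(s)$. Let $F(s):=H\langle\rho\rangle_s/\Lambda(s)$ and $M(s):=\int_0^sm(r)\,dr=\int_0^s(s-r)\,dm(r)$. Lemma \ref{lem:eigen} yields
\begin{equation}\label{eq:F}
F(s)\le C\,M(s)/\Pi(s)\le Cs\,\rho(s).
\end{equation}

\begin{lemma}\label{lem:decay}
We have
\begin{align}
-I_s'(z)&\le\kappa(s)\big(I_s(z)+F(s)\big)&&\text{for }z>0,\label{eq:slow}\\
-I_s'(z)&\ge\kappa(s)I_s(z)&&\text{for }z\ge b(s).\label{eq:fast}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that, in the sense of distributions on $(0,\infty)$,
\begin{equation}\label{eq:I}
\cB I_s(z)=\Lambda(s)\big(I_s(z)-u(s,z)\big)+\langle f(\cdot,z)\rangle_s .
\end{equation}
Since $u\in C^1(\cO)$, Lemma \ref{lem:upper} gives
\[
\cB\int u\psi\pi\,dr=\int f\psi\pi\,dr+\int au_r\psi'\,dr
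\]
for every Lipschitz $\psi=\psi(r)$ with compact support in $(0,\infty)$. Take a smooth $\chi$ that vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. Let $\chi_n(r):=\chi(n^{-1}\log r)$ and $\psi:=\chi_n\varphi_s$. For large $n$, integration by parts and \eqref{eq:phi} turn the last integral into
\[
-\Lambda(s)\omega(s)u(s,z)+\int_0^su\,\big(\Lambda(s)\chi_n\varphi_s-\varphi_s\,\cG\chi_n-\gamma^2r\chi_n'\varphi_s'\big)\pi\,dr .
\]
With $\chi'$ and $\chi''$ evaluated at $n^{-1}\log r$, we have
\[
r\chi_n'=\frac{\chi'}n,\qquad\cG\chi_n=\frac{\gamma^2}{2r}\Big(\frac{\chi''}{n^2}+\frac{\nu\chi'}n\Big)-\frac{k\chi'}n .
\]
Both functions vanish outside $[e^{-2n},e^{-n}]$. On that interval $\int r^{\nu-1}dr\le n$ and $\nu\int r^{\nu-1}dr\le1$, because $\nu\ge0$. Both are therefore $O(1/n)$ in $L^1(\pi\,dr)$. Letting $n\to\infty$ proves \eqref{eq:I}.

\emph{Step 2.} Write $\kappa=\kappa(s)$. By \eqref{eq:mk} we have $\kappa>\lambda$ and
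\[
\cB-\Lambda(s)=\tfrac12\sigma^2\big(\partial_z-(\kappa-\lambda)\big)(\partial_z+\kappa).
\]
Since $0\le f\le H\rho$, the function $J:=I_s+F(s)$ satisfies $(\cB-\Lambda(s))J\le0$. Hence $e^{-(\kappa-\lambda)z}(J'+\kappa J)$ is nonincreasing. It tends to zero at infinity, so it is nonnegative, which is \eqref{eq:slow}. For $z>b(s)$ we have $u(s,z)=0$ and thus $(\cB-\Lambda(s))I_s\ge0$. The same argument gives \eqref{eq:fast}.
\end{proof}

The next lemma supplies lower bounds that match \eqref{eq:Iup}.

\begin{lemma}\label{lem:lower}
We have
\begin{equation}\label{eq:nondeg}
u\big(s/2,b(s)-\ell(s)\big)\ge cs\,\hr(s),\qquad I_s\big(b(s)-\ell(s)\big)\ge cs\,\hr(s).
\end{equation}
Moreover, for $r\in[s/2,s]$ and $0\le h\le\ell(s)$,
\begin{equation}\label{eq:corner}
u\big(r,b(s)-h\big)\ge c\,\hr(s)\,(1-r/s)\,h^2 .
\end{equation}
\end{lemma}

\begin{proof}
We write $\ell=\ell(s)$ and $\hr=\hr(s)$.

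\emph{Step 1.} Let $\Psi$ solve $\cG\Psi=\rho-\hr/2$ on $[s/2,2s]$, with $\Psi(s)=\Psi'(s)=0$. Then $a(r)\Psi'(r)=\int_s^r(\rho-\hr/2)\pi$. Since $\rho$ is nondecreasing, its $\pi$-average over any interval with an endpoint at $s$ is at least $\hr$. It follows that $\Psi(r)\ge c\,\hr\,(r-s)^2/s$.

Take $z_0\in(b(s)-\ell,b(s))$. On $Q:=[s/2,2s]\times[z_0-\ell,z_0+\ell]\subset\cO$ define
\[
v(r,z):=\Psi(r)+\frac{\hr\,(z-z_0)^2}{2\sigma^2+4\mu\ell(\bar r)} .
\]
Then $v\ge0$ in $Q$, $v\ge cs\hr$ on $\partial Q$, and $\cL v\le\rho\le\cL u$ in $Q\cap\{u>0\}$. The function $u-v$ is positive at $(s,z_0)$ and nonpositive where $u=0$. By the maximum principle it is positive somewhere on $\partial Q$. Monotonicity of $u$ gives $u(s/2,z_0-\ell)\ge cs\hr$. Letting $z_0\uparrow b(s)$ proves the first bound in \eqref{eq:nondeg}. The second follows because $\langle\one_{[0,s/2]}\rangle_s\ge c$.

\emph{Step 2.} Let $w:=-u_z\ge0$ and $r\in[s/4,s/2]$. Since $\langle\one_{[0,s/4]}\rangle_s\ge c$, we have $u(r,z)\le CI_s(z)$. Then \eqref{eq:Iup} and \eqref{eq:fast} give $u(r,b(s)+y)\le Cs\hr e^{-\kappa(s)y}$ for $y\ge0$. Choose $y=C_1\sqrt s$ with a large constant $C_1$. By Step 1, $u(r,b(s)-\ell)-u(r,b(s)+y)\ge cs\hr$. Convexity in $z$ now yields
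\begin{equation}\label{eq:w}
w\ge c\sqrt s\,\hr\qquad\text{on }[s/4,s/2]\times(0,b(s)-\ell].
\end{equation}

\emph{Step 3.} The rectangle $Q':=(s/8,s)\times(b(s)-2\ell,b(s))$ lies in $\{u>0\}$. The coefficients of $\cL-\rho$ are locally Lipschitz in $\cO$ and independent of $z$. By interior regularity $w$ is a classical solution of $\cL w=\rho w$ in $Q'$, and it is continuous on the closure.

Let $r\in[s/2,s)$ and $z\in[b(s)-\ell,b(s))$. Apply Dynkin's formula to $\Gamma_tw(R_t,Z^0_t)$, stopped at time $t=s$ or on leaving $Q'$. By \eqref{eq:w} and independence, $w(r,z)\ge c\,e^{-Ns}\sqrt s\,\hr\,p_1p_2$, where
\begin{align*}
p_1&:=\P\big(s/8<R_t<s\text{ for }t\le s,\ R_s\in[s/4,s/2]\big),\\
p_2&:=\P\big(-2\ell<Z^0_t-b(s)<0\text{ for }t\le s,\ Z^0_s\le b(s)-\ell\big).
\end{align*}
The rescaled processes $R_{st}/s$ and $(Z^0_{st}-b(s))/\ell$ have generators
\[
\tfrac12\gamma^2x\,\partial_{xx}+k(\theta-sx)\partial_x\ \text{ on }(\tfrac18,1),\qquad\frac{\sigma^2s}{2\ell^2}\,\partial_{xx}+\frac{\mu s}{\ell}\,\partial_x\ \text{ on }(-2,0).
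\]
These are elliptic with smooth coefficients, uniformly in $s\le\bar r$. By the parabolic Harnack inequality and Hopf's lemma, each killed transition density at time one is at least a constant times the product of the distances of its two arguments from the boundary. Hence $p_1\ge c(1-r/s)$ and $p_2\ge c(b(s)-z)/\ell$. We obtain $w(r,z)\ge c\,\hr\,(1-r/s)(b(s)-z)$, and integration in $z$ gives \eqref{eq:corner}.
\end{proof}

\subsection{Increments of the Free Boundary}
For $r_*<r_1\le r_2$ we write
\[
\Phi(r_1,r_2):=\int_{r_1}^{r_2}\frac{d\log m(s)}{\kappa(s)},\qquad\Theta(r_1,r_2):=\log\frac{m(r_2)}{m(r_1)} .
\]
Since $\kappa$ is decreasing,
\begin{equation}\label{eq:PhiTheta}
\Theta(r_1,r_2)/\kappa(r_1)\le\Phi(r_1,r_2)\le\Theta(r_1,r_2)/\kappa(r_2).
\end{equation}

\begin{proposition}\label{prop:main}
For regular $\rho$, estimate \eqref{eq:main} holds for all $0<r_1<r_2\le\bar r$.
\end{proposition}

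\begin{proof}
In the first two steps we assume $r_1\ge r_2/2$ and prove
\begin{equation}\label{eq:coarse}
|b(r_1)-b(r_2)-\Phi(r_1,r_2)|\le C\sqrt{r_2}.
\end{equation}
For general $r_1$ we cut $[r_1,r_2]$ at the points $2^{-i}r_2$. The errors form a geometric series, so \eqref{eq:coarse} then holds without restriction.

\emph{Step 1: the upper bound.} Let $G(s):=\omega(s)I_s(b(s))$. For $s<s'$, \eqref{eq:mono} and \eqref{eq:fast} give
\[
G(s)\le\omega(s')I_{s'}(b(s))\le G(s')\,e^{-\kappa(s')(b(s)-b(s'))}.
\]
We apply this along finer and finer partitions of $[t,r_2]$, and then use \eqref{eq:Iup}. For $t\in[r_1,r_2]$ we get
\begin{equation}\label{eq:G}
G(t)\le Cr_2\,m(r_2)\exp\Big(-\int_t^{r_2}\kappa\,|db|\Big).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\int_s^{r_2}\kappa\,|db|\le\Theta(s,r_2)+C,\qquad s\in[r_1,r_2].
\end{equation}
If $b(s)-b(r_2)\le\ell(s)$, the integral is at most $\kappa(s)\ell(s)\le C$. Otherwise there is $t\in(s,r_2)$ with $b(t)=b(s)-\ell(s)$. Then $\int_s^t\kappa\,|db|\le C$, while \eqref{eq:mono} and \eqref{eq:nondeg} give $G(t)\ge\omega(s)I_s(b(t))\ge cs\,m(s)$. Now \eqref{eq:claim} follows from \eqref{eq:G}.

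By \eqref{eq:claim}, the signed measure $\xi:=\kappa\,|db|-d\log m$ on $[r_1,r_2]$ gives mass at most $C$ to every interval with right endpoint $r_2$. Each nonempty set $\{1/\kappa>y\}$ is such an interval. Therefore
\[
b(r_1)-b(r_2)-\Phi(r_1,r_2)=\int\frac{d\xi}{\kappa}=\int_0^{1/\kappa(r_2)}\xi(\{1/\kappa>y\})\,dy\le C\sqrt{r_2}.
\]

\emph{Step 2: the lower bound.} Let $L>1$ be a constant, to be chosen below. If $m(r_2)\le Lm(r_1)$, then $\Phi(r_1,r_2)\le C\sqrt{r_2}\log L$ and there is nothing to prove. Otherwise take $t\in(r_1,r_2)$ with $m(t)=m(r_2)/L$. For $s\in[r_1,t]$ set
\[
z(s):=b(r_2)-\ell(r_2)+\Phi(s,t)>0,\qquad A(s):=\frac{I_s(z(s))}{m(s)} .
\]
By \eqref{eq:mono} and \eqref{eq:nondeg},
\[
A(t)\ge\frac{I_{r_2}(b(r_2)-\ell(r_2))}{m(t)}\ge\frac{cL\,r_2}{\Pi(r_2)} .
\]
We have $z'=-m'/(\kappa m)$ and $\partial_sI_s\le0$. Thus \eqref{eq:slow} and \eqref{eq:F} give
\[
A'\le\frac{(I_s+F)\,m'}{m^2}-\frac{I_s\,m'}{m^2}=\frac{Fm'}{m^2}\le\frac{C}{\Pi(r_2)}\,\frac{Mm'}{m^2}.
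\]
The last factor has a bounded integral, however fast $m$ varies. Indeed $M'=m$ and $M(r_1)\le r_1m(r_1)$, so
\[
\int_{r_1}^t\frac{Mm'}{m^2}\,ds=\frac{M(r_1)}{m(r_1)}-\frac{M(t)}{m(t)}+t-r_1\le r_2 .
\]
It follows that $A(r_1)\ge(cL-C)r_2/\Pi(r_2)$, with $c$ and $C$ independent of $L$. If $z(r_1)\ge b(r_1)$, then \eqref{eq:Iup} gives $A(r_1)\le Cr_2/\Pi(r_2)$. We fix $L$ so large that these two bounds are incompatible. Then
\[
b(r_1)>z(r_1)=b(r_2)+\Phi(r_1,r_2)-\ell(r_2)-\Phi(t,r_2).
\]
Since $\Phi(t,r_2)\le C\sqrt{r_2}\log L$, this completes the proof of \eqref{eq:coarse}.

\emph{Step 3: small increments.} Write $\Theta=\Theta(r_1,r_2)$. In view of \eqref{eq:coarse} and \eqref{eq:PhiTheta}, it remains to show that $b(r_1)-b(r_2)\le C\sqrt{r_2\Theta}$ when $\Theta$ is below a small constant. As $\hr$ is nondecreasing, $\Theta\ge\log(\Pi(r_2)/\Pi(r_1))\ge c\log(r_2/r_1)$. We may thus assume $\delta:=r_2-r_1\le r_1/2$.

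Let $r:=r_1-\delta$, $h:=\min\{b(r_1)-b(r_2),\ell(r_1)\}$ and $z:=b(r_1)-h\ge b(r_2)$. Monotonicity of $\rho$ gives $m(r_1)-m(r)\le C(m(r_2)-m(r_1))$. We use \eqref{eq:corner} with $s=r_1$, and we integrate \eqref{eq:flux} with $s=r_2$ over $[r,r_2]$. This yields
\[
c\,\frac{m(r_1)}{\Pi(r_1)}\,\frac{\delta}{r_1}\,h^2\le u(r,z)\le C\delta\,\frac{m(r_2)-m(r_1)}{\Pi(r_1)} .
\]
Hence $h^2\le Cr_1(e^\Theta-1)$. For small $\Theta$ this forces $h<\ell(r_1)$, so $b(r_1)-b(r_2)=h\le C\sqrt{r_1\Theta}$.
\end{proof}

For power functions the integral in \eqref{eq:main} is of the same order as the error. The next lemma provides a lower bound in that case.

\begin{lemma}\label{lem:tip}
For $0<t\le s/2$ we have $\hr(s)\le C\rho(t)\,e^{\kappa(t)(b(0)-b(s))}$.
\end{lemma}

\begin{proof}
Let $z:=b(s)-\ell(t)$. By \eqref{eq:corner}, $I_t(z)\ge u(s/2,z)\ge ct\,\hr(s)$. By \eqref{eq:slow}, the map $y\mapsto e^{\kappa(t)y}(I_t(y)+F(t))$ is nondecreasing. Since $I_t(b(0))=0$, we get $I_t(z)\le F(t)e^{\kappa(t)(b(0)-z)}$. We conclude by \eqref{eq:F} and $\kappa(t)\ell(t)\le C$.
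\end{proof}

\section{Sharp results for the dividend problem}\label{sec:results}

We return to a general discount function and first transfer the estimates to it.

\begin{theorem}\label{thm:main}
Let $\rho$ satisfy Assumption \ref{ass}.
\begin{itemize}
\item[(i)] The barrier is finite on $(r_*,\infty)$. If \eqref{eq:N} holds, then \eqref{eq:main} holds for all $r_*<r_1<r_2\le\bar r$, with $C$ depending only on $\mu,\sigma,k,\theta,\gamma,\bar r$ and $N$.
\item[(ii)] The map $b:[0,\infty)\to(0,\infty]$ is continuous. If $r_*>0$, it is infinite on $[0,r_*]$.
\item[(iii)] $V(r,z)=\int_0^zU(r,y)\,dy<\infty$, and $D^*_t:=\sup_{s\le t}(Z^0_s-b(R_s))^+$ is an optimal dividend policy.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho_n(r):=\frac1n+\int_0^1\rho(r+t/n)\,dt$. These functions are nondecreasing and locally Lipschitz, with $\rho_n'(r)\le n\rho(r+1)$, so they are regular. They decrease to $\rho$ and satisfy \eqref{eq:N} for large $n$. We mark the associated objects by $n$. Monotone convergence and an interchange of suprema give $U_n\uparrow U$ and $V_n\uparrow V$. Hence $b_n\uparrow b$, and $V=\int_0^zU\,dy\le Hz$.

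(i) By \eqref{eq:nondeg} and Lemma \ref{lem:apriori}, $cs\,\hr(s)\le cs\,\hr_n(s)\le He^{-\lambda(b_n(s)-\ell(s))}$. So $b(s)<\infty$ for $s\in(r_*,\bar r]$, and $\bar r$ can be taken arbitrarily large. Dominated convergence gives $m_n\to m$ and $\Phi_n(r_1,r_2)\to\Phi(r_1,r_2)$. Now \eqref{eq:main} follows from Proposition \ref{prop:main}.

(ii) Positivity follows from Lemma \ref{lem:apriori}, and continuity on $(r_*,\infty)$ from \eqref{eq:main}. The function $b=\sup_nb_n$ is lower semicontinuous and nonincreasing, so it is continuous at zero. If $r_*>0$, then $\Phi(r,\bar r)\ge\Theta(r,\bar r)/\kappa(r_*)\to\infty$ as $r\downarrow r_*$. Thus $b(r)\to\infty$, and $b=\infty$ on $[0,r_*]$ by monotonicity.

(iii) By (ii) and Dini's theorem, $(Z^0_t-b_n(R_t))^+$ decreases to $(Z^0_t-b(R_t))^+$ locally uniformly in $t$. The optimal policies $D^n$ for $\rho_n$ therefore decrease to $D^*$. The latter is admissible, being continuous apart from an initial jump of size $(z-b(r))^+$. We have $\tau^{D^n}\le\tau:=\tau^{D^*}$, $\Gamma^n\le\Gamma$ and $\Gamma_\infty=0$. Hence
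\[
V_n(r,z)\le\E\bigg[\int_{[0,\tau]}\Gamma_t\,dD^n_t\bigg]=\E\bigg[\int_0^\infty D^n_{t\wedge\tau}\,(-d\Gamma_t)\bigg].
\]
Here $D^n_t\le\sup_{s\le t}|Z^0_s|$, and $\sum_i\Gamma_i\sup_{s\le i+1}|Z^0_s|$ is integrable by Lemma \ref{lem:apriori} and independence. By dominated convergence the right-hand side tends to the payoff of $D^*$, which is therefore at least $V(r,z)$.
\end{proof}

\begin{remark}
The order $\sqrt{r_2}$ of the error cannot be lowered. If $\rho$ is constant then so is $b$, whereas $\Phi(r/2,r)\asymp\sqrt r$.
\end{remark}

\subsection{Boundedness of the Barrier}
We now identify exactly what can replace \eqref{A} if the barrier is to stay bounded. We use the convention $\log0=-\infty$.

\begin{theorem}\label{thm:test}
Under Assumption \ref{ass}, the barrier is bounded if and only if \eqref{eq:test} holds. If \eqref{eq:test} fails then, as $r\downarrow r_*$,
\[
b(r)\sim\frac{2\sigma}{\gamma j_\nu}\int_r^1\sqrt s\;d\log m(s)\quad\text{if }r_*=0,\qquad b(r)\sim\frac1{\kappa(r_*)}\log\frac1{m(r)}\quad\text{if }r_*>0.
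\]
\end{theorem}

\begin{proof}
Take $\bar r=r_*+1$. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:O1}
b(r)=\Phi(r,\bar r)+O(1)\qquad\text{as }r\downarrow r_*.
\end{equation}
If $r_*>0$ then \eqref{eq:test} fails, and the claim follows from $m(r)\to0$ and the continuity of $\kappa$.

Let $r_*=0$. By \eqref{eq:O1}, Lemma \ref{lem:eigen}(i) and continuity of $b$ at zero, the barrier is bounded if and only if
\[
\int_0^1\sqrt s\;d\log m(s)=\int_0^1\log\frac{m(1)}{m(t)}\,\frac{dt}{2\sqrt t}
\]
is finite, where the equality is Tonelli's theorem. Since $c\,t^{\nu+1}\rho(t/2)\le m(t)\le Ct^{\nu+1}\rho(t)$, this is equivalent to \eqref{eq:test}. When the integral diverges, the asymptotic formula follows from \eqref{eq:O1} and the limit in Lemma \ref{lem:eigen}(i).
\end{proof}

\begin{example}\label{ex:flat}
Let $\rho(r)=\exp(-r^{-p})$, with $p>0$ and $\rho(0)=0$. This function is smooth, satisfies \eqref{B} and is positive for $r>0$. Its barrier is bounded exactly when $p<\frac12$. For $s\le1$ the function $\rho$ is comparable to $\rho(s)$ on $[s-\frac12s^{1+p},s]$, so $\log m(s)=-s^{-p}+O(\log(2/s))$. Integration by parts gives $\int_r^1\sqrt s\,d\log m=p\int_r^1s^{-p-1/2}ds+O(1)$. Thus, as $r\downarrow0$,
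\[
b(r)\sim\frac{\sigma}{\gamma j_\nu}\log\frac1r\quad\text{if }p=\tfrac12,\qquad b(r)\sim\frac{4p\,\sigma}{(2p-1)\gamma j_\nu}\,r^{\frac12-p}\quad\text{if }p>\tfrac12 .
\]
\end{example}

\begin{example}
Let $\rho(r)=(r-r_*)^+$ with $r_*>0$. This is a shadow rate floored at zero, in the manner of Black \cite{Bl}. Here $m'/m=2/(r-r_*)+O(1)$. Since $\kappa$ is $C^1$, \eqref{eq:O1} gives
\[
b(r)=\frac2{\kappa(r_*)}\log\frac1{r-r_*}+O(1)\qquad\text{as }r\downarrow r_* .
\]
\end{example}

\subsection{The Optimal H\"older Exponent}
From \eqref{eq:main} and \eqref{eq:PhiTheta} we obtain
\begin{equation}\label{eq:mod}
0\le b(r_1)-b(r_2)\le C\sqrt{r_2}\,\big(\Theta+\sqrt\Theta\big),\qquad\Theta=\Theta(r_1,r_2).
\end{equation}
In particular $b$ is locally $\frac12$-H\"older on $(r_*,\infty)$, even where $\rho$ jumps. Up to $r=0$ the exponent can be smaller.

\begin{theorem}\label{thm:holder}
Let $\beta\ge1$ and $\eta:=2/(2\beta+3)$.
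\begin{itemize}
\item[(i)] Suppose that $\rho$ satisfies Assumption \ref{ass} and \eqref{B}, and that $\inf_{0<r\le1}r^{-\beta}\rho(r)>0$. Then $b$ is bounded, and it is $\eta$-H\"older on $[0,\bar r]$ for every $\bar r>0$.
\item[(ii)] There is a function $\rho$ that satisfies Assumption \ref{ass}, \eqref{B} and $\rho(r)\ge r^\beta$ for all $r\ge0$, and for which
\[
\limsup_{\delta\downarrow0}\ \delta^{-\eta}\sup_{0\le r\le1-\delta}\big(b(r)-b(r+\delta)\big)>0 .
\]
\end{itemize}
In particular, taking $\beta=1$, the optimal H\"older exponent under the assumptions of \cite{BDFG} is $2/5$.
\end{theorem}

\begin{proof}
Let $\vartheta:=1/(2\eta)=(2\beta+3)/4>1$.

(i) In this part constants may depend on $\rho$. Boundedness follows from Theorem \ref{thm:test}. Let $0<\delta\le r$ with $r+\delta\le\bar r$, and put $y:=\rho(r)$ and $X:=\delta r^{-\vartheta}$. By \eqref{B}, $\rho$ is Lipschitz on $[r/2,2r]$ with constant $C/\sqrt r$. So $\rho\ge y/2$ on an interval of length $c\min\{r,y\sqrt r\}$ ending at $r$. This and the lower bound on $\rho$ give
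\begin{equation}\label{eq:two}
m(r)\ge c\,\pi(r)\,y\min\{r,y\sqrt r\},\qquad m(r)\ge c\,\pi(r)\,r^{\beta+1}.
\end{equation}
It follows that $m(r)\ge c\,\pi(r)\,y\,r^\vartheta$. Indeed, if $y\ge\sqrt r$ the first bound suffices, and otherwise we take the geometric mean of the two. On the other hand,
\[
m(r+\delta)-m(r)\le C\pi(r)\big(y\delta+\delta^2/\sqrt r\big).
\]
We divide by $m(r)$, using the second bound in \eqref{eq:two} for the last term. Since $2\vartheta=\beta+\frac32$, we find
\[
\Theta:=\Theta(r,r+\delta)\le\log(1+CX+CX^2).
\]
As $0<\eta\le\frac12$, this gives $\Theta+\sqrt\Theta\le CX^\eta$ for all $X>0$. By \eqref{eq:mod},
\[
b(r)-b(r+\delta)\le C\sqrt r\,X^\eta=C\delta^\eta .
\]
If $0\le r_1<r_2/2$, we cut $[r_1,r_2]$ at the points $2^{-i}r_2$ and sum, using continuity at zero when $r_1=0$. This gives $b(r_1)-b(r_2)\le Cr_2^\eta\le C(r_2-r_1)^\eta$.

(ii) We add to $r^\beta$ a sparse sequence of ramps, each as steep as \eqref{B} permits. Let $L>1$ and $s_0:=1$. For $n\ge1$ choose $s_n\in(0,s_{n-1}/4]$ so small that $\delta_n:=Ls_n^\vartheta$ satisfies
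\[
\delta_n\le s_n,\qquad\delta_n/\sqrt{s_n}\le2^{-n}s_{n-1}^\beta .
\]
This is possible because $\vartheta>1$. Define
\[
\rho(r):=r^\beta+\sum_{n\ge1}\frac{\min\{(r-s_n)^+,\delta_n\}}{\sqrt{s_n}} .
\]
The $n$-th ramp varies only within $[s_n,2s_n]$, and these intervals are disjoint. Hence $\rho$ is locally absolutely continuous with $0\le\rho'(r)\le\beta r^{\beta-1}+\sqrt{2/r}$, which gives \eqref{B}. Also $2^\beta\le\rho(2)\le2^\beta+1$. Theorem \ref{thm:main} therefore applies with $\bar r=1$ and $N=2^\beta+2$, and its constant does not depend on $L$.

The ramps with index larger than $n$ have total height at most $s_n^\beta$, so $\rho(s_n)\le2s_n^\beta$. With constants independent of $L$ and $n$,
\[
m(s_n)\le C\pi(s_n)s_n^{\beta+1},\qquad m(s_n+\delta_n)\ge c\,\pi(s_n)\frac{\delta_n^2}{\sqrt{s_n}}=cL^2\pi(s_n)s_n^{\beta+1}.
\]
By \eqref{eq:main} and \eqref{eq:PhiTheta}, $b(s_n)-b(s_n+\delta_n)\ge(c\log L-C)\sqrt{s_n}$. For $L$ large enough this is at least $\sqrt{s_n}=(\delta_n/L)^\eta$ for every $n$. Since $\delta_n\to0$, the proof is complete.
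\end{proof}

We close the section with the canonical model $\rho(r)=r$ and its powers.

\begin{proposition}\label{prop:power}
Let $\rho(r)=r^\beta$ with $\beta>0$, and let $\bar r>0$. Then $b$ is bounded, it is $\frac12$-H\"older on $[0,\bar r]$, and $b(0)-b(r)\asymp\sqrt r$ there, with constants that may also depend on $\beta$.
\end{proposition}

\begin{proof}
Boundedness follows from Theorem \ref{thm:test}. Since $m'(r)/m(r)\le C/r$, we have $\Theta(r,r+\delta)\le C\delta/r$. For $\delta\le r$, \eqref{eq:mod} gives $b(r)-b(r+\delta)\le C\sqrt\delta$. Summation as above yields the H\"older bound.

Lemma \ref{lem:tip} passes to the limit along the approximations $\rho_n$ used for Theorem \ref{thm:main}. We apply it with $s=r$ and $t=\eps r$, where $\eps\le\frac12$. As $\hr(r)\ge cr^\beta$, we obtain $\kappa(\eps r)(b(0)-b(r))\ge\log(c\,\eps^{-\beta})$. Fixing $\eps$ small enough gives $b(0)-b(r)\ge c\sqrt r$.
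\end{proof}

\section{Concluding remarks}\label{sec:final}

\subsection{Cash Retention at Low Interest Rates}
For $0<z<b(r)$ we have $V_z(r,z)>1$, so an immediate lump-sum dividend is strictly suboptimal. When \eqref{eq:test} fails, there is thus no level of cash that justifies such a payment at all interest rates. This happens although the value of retention stays bounded: $V(r,z)-z\le H/\lambda$ by Lemma \ref{lem:apriori}.

Whether the barrier is bounded depends only on $\rho$. When $r_*=0$, its leading-order growth does not depend on the profitability $\mu>0$ either. In the canonical model the barrier is bounded but has a vertical tangent at zero, so a small rise in the rate from zero releases an amount of cash of order $\sqrt r$ from a firm at its barrier.

\subsection{On the Scope of the Results}
Our proofs use the independence of $B$ and $W$, the Feller condition, and the sign and monotonicity of $\rho$. We make no claim without these hypotheses. The exponent $2/5$ concerns intervals that contain $r=0$. We do not claim that the interior exponent $\frac12$, or the square root of the logarithm in \eqref{eq:main}, is optimal. In Proposition \ref{prop:power} we determine the order of $b(0)-b(r)$ but not a leading constant.

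\end{document}
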